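# The ordering of eigenvalues in Linsker's network: one gaussian is enough

Claude

*Autonomous unpublished manuscript*

## Abstract

MacKay and Miller observed that in Linsker's Hebbian network each extra radial or angular node lowers the growth rate of a weight structure. They left open how general this ordering is. We study circularly symmetric systems in the continuum limit, labelling each eigenvalue of the covariance operator by its angular order $l$ and its rank $n$ within that order. We prove that the eigenvalues decrease strictly in both $l$ and $n$ if the covariance is gaussian, or if the synaptic density is gaussian and the covariance is integrable or monotonic. For the gaussian density this is best possible: every set of leading modes that these inequalities allow is produced by some integrable covariance.

We then construct examples that limit any further extension. With a gaussian density and a monotonic covariance, arbitrarily many circularly symmetric modes can precede the bi-lobed mode, contrary to a robustness conjecture of MacKay and Miller. Cutting off the gaussian density at any finite radius allows a monotonic covariance to reverse the ordering, at some rank, by an arbitrarily large factor. Among bounded densities with $\langle r^4\rangle\le 2\langle r^2\rangle^2<\infty$, only the gaussian gives the strict ordering for all monotonic covariances.

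## 1 Introduction

Linsker [9] found that centre–surround and oriented receptive fields develop in a layered linear network under a Hebbian rule. MacKay and Miller [11] traced these structures to the leading eigenfunctions of the input covariance operator. Their account depends on the order of the eigenvalues, which they summarised in a tree: adding a node of either kind lowers the eigenvalue. They raised the question of how widely the tree holds [11, section 3.3]. They also conjectured that their description of the leading modes survives when the gaussian covariance and gaussian synaptic density are replaced by arbitrary monotonic non-negative functions [11, section 9].

When both functions are gaussian, the tree can be read off from explicit solutions [11, 16, 18, 3]. Those solutions do not cover the oscillating covariances of Linsker's higher layers. In this paper we prove the tree with only one gaussian, and show by examples how little more can be said.

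### 1.1 The eigenvalue problem

Until the weights saturate, the synaptic strength $v$ obeys

$$\frac{d}{dt}v(\mathbf x)=k_1+\int\big(C(|\mathbf x-\mathbf y|)+k_2\big)A(|\mathbf y|)\,v(\mathbf y)\,d^2\mathbf y. \tag{1}$$

We write the integral operator as $\mathbf Q+k_2\mathbf J$. It is compact and self-adjoint on $L^2(A\,d^2\mathbf x)$. We use the following terms.

- A *density* $A$ is a bounded, non-negative, circularly symmetric function with finite positive integral over the plane. Averages $\langle r^m\rangle$ are taken with weight $A$.
- A *covariance* $C$ is a non-zero, continuous, circularly symmetric, positive semi-definite function. Equivalently, $C(r)=\int J_0(kr)\,d\sigma(k)$ for a finite positive measure $\sigma$ on $[0,\infty)$.
- A covariance is *monotonic* if it is non-negative, non-increasing and not constant.
- A *gaussian mixture* is a function $\int e^{-sr^2}dm(s)$, with $m$ a finite positive measure on $(0,\infty)$. Every gaussian mixture is a monotonic covariance.

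The eigenfunctions of $\mathbf Q$ can be taken in the form $f(r)\cos l\theta$ or $f(r)\sin l\theta$. Let $\mathbf Q_l$ be the operator acting on $f$, and let $\lambda_{l,0}\ge\lambda_{l,1}\ge\cdots$ be its eigenvalues. Modes with $l=0,1,2$ are called s-, p- and d-modes. The modes 1s, 2p and 2s of [11] have $(l,n)=(0,0)$, $(1,0)$ and $(0,1)$. Here $n$ is a rank, which for a general covariance need not equal the number of radial nodes.

**Definition.** The pair $(A,C)$ has the *ordering property* if, for all $l,n\ge0$,

$$\lambda_{l,n}>\lambda_{l,n+1}\quad\text{(radial links)},\qquad \lambda_{l,n}>\lambda_{l+1,n}\quad\text{(angular links)}. \tag{2}$$

### 1.2 Overview

Section 3 proves (2) when one function is gaussian, and shows that no inequality can be added to it. Section 4 tests the robustness conjecture. Section 5 asks whether another density can take the place of the gaussian. The proofs are in the appendices.

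The radial links follow from the classical theory of totally positive kernels [6, 7]. The angular links at rank zero follow from the Perron–Frobenius theorem, and the case of a gaussian kernel on a single sphere is treated in [12]. The new part of the positive result is the angular links at every rank. On the negative side, the closest work is that of Fumarola, Hein and Miller [5]. In a related model with a subtractive constraint, they found by variational and numerical methods that a circularly symmetric mode leads when the gaussian correlations and interactions are narrow. Our example needs no constraint and puts any number of such modes in the lead.

## 2 Analysis in Terms of Spatial Frequency

Let $d\alpha=2\pi A(r)\,r\,dr$, and for fixed $l$ let $j_k(r)=J_l(kr)\in L^2(\alpha)$. The Bessel function identities used below are standard [17]. The addition theorem gives

$$\mathbf Q_l=\int j_k\otimes j_k\,d\sigma(k), \tag{3}$$

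where $e\otimes e$ is the map $f\mapsto\langle e,f\rangle e$.

We call $Uf(k)=\langle j_k,f\rangle$ the *tuning curve* of $f$. Then $\mathbf Q_l=U^*U$ has the same non-zero eigenvalues as $UU^*$, which has kernel $\langle j_k,j_{k'}\rangle$ on $L^2(\sigma)$. Thus $\alpha$ and $\sigma$ play interchangeable roles. If either is gaussian, the problem reduces, up to a constant factor, to the kernel

$$H^\nu_t(x,y)=\int_0^\infty e^{-tr^2/2}J_\nu(xr)J_\nu(yr)\,r\,dr=\frac1t\,e^{-(x^2+y^2)/2t}\,I_\nu\!\left(\frac{xy}{t}\right), \tag{4}$$

with $\nu=l$, acting on $L^2$ of the other measure.

If $C$ is integrable, with Fourier transform $S(k)$, the Rayleigh quotient of $\mathbf Q$ can be written in terms of $u=Av$:

$$\mathcal R(u)=\frac{(2\pi)^{-2}\int S\,|\hat u|^2\,d^2\mathbf k}{\int u^2/A\;d^2\mathbf x}. \tag{5}$$

The term $k_2\mathbf J$ adds $k_2(\int u)^2$ to the numerator. It therefore has no effect on functions with zero DC component, $\int u=0$.

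## 3 Eigenvalues when One Function is Gaussian

### 3.1 General theorem

**Theorem 1** *The ordering property holds in each of the following cases.*

1. *$C$ is gaussian and $A$ is any density. Mode $(l,n)$, extended to all $r>0$ by the eigenvalue equation, then has exactly $n$ radial nodes.*
2. *$A$ is gaussian and $\sigma$ has infinite support, as it does whenever $C$ is integrable or monotonic. The tuning curve of mode $(l,n)$ then has exactly $n$ nodes in $k>0$.*

Part 2 allows oscillating covariances, such as those at Linsker's higher layers.

In quantum mechanics the angular links are immediate, because increasing $l$ adds a positive centrifugal term to the operator. That argument fails here. The difference $H^l_t-H^{l+1}_t$ is not positive semi-definite, since the power series of $I_l-I_{l+1}$ has coefficients of both signs.

The proof in appendix A instead expresses the rate of decrease of $\log(\lambda_{l,0}\cdots\lambda_{l,n-1})$ with $l$ as the mean centrifugal energy of $n$ ordered particles. A correlation inequality shows that an additional outermost particle pushes the others inwards. The energy therefore increases with $n$, and so each eigenvalue separately decreases with $l$.

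### 3.2 No inequality can be added

For a level $\tau>0$, let $N_l$ be the number of eigenvalues of $\mathbf Q_l$ above $\tau$. We call $(N_0,N_1,\dots)$ a *profile*. It records which modes grow faster than $\tau$.

**Theorem 2** *Let $A$ be gaussian. A sequence of non-negative integers is a profile of some integrable covariance if and only if it is non-increasing and eventually zero. If in addition $N_1=0$ or $N_1>N_2$, the covariance can be chosen monotonic.*

The possible sets of leading modes are thus exactly the Young diagrams. Taking the rectangular diagram with corner $(l',n')$ shows that $\lambda_{l,n}\ge\lambda_{l',n'}$ holds for all integrable covariances only if $l\le l'$ and $n\le n'$. Even among monotonic covariances, every pair $N_0\ge N_1$ occurs.

## 4 Monotonic Covariances and the Leading Modes

### 4.1 Many s-modes ahead of 2p

Consider the covariance with power spectrum

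$$S(k)=\Big(1+\frac{\gamma}{\kappa^2+k^2}\Big)e^{-\delta k^2},\qquad \gamma,\kappa,\delta>0. \tag{6}$$

Since $(\kappa^2+k^2)^{-1}=\int_0^\infty e^{-s\kappa^2}e^{-sk^2}ds$, this covariance is a gaussian mixture.

**Theorem 3** *Suppose that $1/A(r)\ge1+ar^2$ for all $r$, and $1/A(r)\le1+br^2$ near $r=0$, where $0<a\le b$. Let $C$ have spectrum (6), with $\gamma$ and $\kappa$ fixed.*

1. *If $\gamma\le al^2$, then $\lambda_{l,0}\le1$ for every $\delta$.*
2. *If $\gamma>bl^2$, then for each $n$ and all sufficiently small $\delta$, the operator $\mathbf Q+k_2\mathbf J$ has at least $n$ eigenvalues of angular order $l$ above 1, simultaneously for all $k_2$.*

*In particular, if $\gamma\le a$, arbitrarily many s-modes precede every mode with $l\ge1$.*

After normalising $A(0)=1$, the hypothesis holds for every non-increasing density with a non-degenerate quadratic maximum. For $A=e^{-r^2}$ we may take $a=1$ and any $b>1$, so the threshold $\gamma=l^2$ is exact.

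In the description conjectured to be robust in [11], the bi-lobed mode leads when $k_2$ is large and negative. Theorem 3 refutes this without changing Linsker's density.

### 4.2 Many p-modes ahead of 2s

If neither function is gaussian, the opposite extreme also occurs.

**Theorem 4** *Let $A(r)=(1+r^2)^{-2}$ and $S(k)=(\epsilon^2+k^2)^{-2}$, so that $A$ and $C$ are both gaussian mixtures. Every circularly symmetric function with zero DC component has $\mathcal R\le1$, and hence $\lambda_{0,1}\le1$. But for each $n$, $\lambda_{1,n}\to\infty$ as $\epsilon\to0$.*

### 4.3 Summary for monotonic functions

For a non-negative covariance, the Perron–Frobenius theorem places 1s at the top of the spectrum of $\mathbf Q$. By theorems 3 and 4, no other comparison between an s-mode and a p-mode holds for all monotonic covariances and non-increasing densities.

## 5 The Effect of Changing the Density

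A gaussian density gives the ordering for every monotonic covariance. This property restricts the density severely.

**Theorem 5** *Let $A$ be a density with $\langle r^4\rangle<\infty$. If $\lambda_{l,0}>\lambda_{l,1}$ for every $l\ge2$ and every monotonic covariance, then $A$ equals a gaussian mixture almost everywhere.*

*Consequently, a density with $\langle r^4\rangle\le2\langle r^2\rangle^2<\infty$ has the ordering property for all monotonic covariances if and only if it is gaussian almost everywhere.*

The failure detected by theorem 5 is an exact degeneracy. An arbor with a sharp edge fails much more strongly.

**Theorem 6** *Let $A$ be bounded between two positive constants on a centred disc and zero outside it. For every $M>0$ there are a monotonic covariance and a rank $n$ such that $\lambda_{1,n}>M\lambda_{0,n}$.*

This applies to the pill-box density, and to a gaussian cut off at any radius, however large.

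## 6 Discussion

We have shown that a single gaussian factor enforces the whole tree of MacKay and Miller. For the gaussian density, the tree lists all the comparisons of eigenvalues that hold for every integrable covariance. Monotonicity of both functions guarantees neither the tree nor the precedence of 2p over 2s.

Some questions remain. We have not determined which gaussian mixtures share the property of the gaussian; by theorem 4, not all do. Theorem 2 does not decide which profiles with $N_1=N_2>0$ arise from monotonic covariances. Theorem 6 gives no bound on $n$, so it casts no doubt on computations of the first few modes on a finite disc. All our results concern linear growth rates, and we make no claim about the final saturated weights.

### Biological discussion

The spectrum (6) is a regularised sum of white noise and a $1/k^2$ signal, a common idealisation of visual input [1]. The conjecture therefore fails within a familiar family of input statistics. With the arbor $e^{-r^2}$ and fine enough resolution $\delta$, modes of angular order $l$ outgrow the white-noise level exactly when the signal strength $\gamma$ exceeds $l^2$. For $\gamma\le1$, only circularly symmetric structures do so.

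## A Proof of Theorem 1

Fix $t>0$ and a finite measure $\mu$ on $[0,\infty)$ with infinite support. Let $\Lambda_0(\nu)\ge\Lambda_1(\nu)\ge\cdots$ be the eigenvalues of $H_t^\nu$ on $L^2(\mu)$, for real $\nu\ge0$. Let $f_n$ be orthonormal eigenfunctions, extended to all $x$ by the eigenvalue equation. By section 2, it suffices to show that $\Lambda_n(\nu)$ decreases strictly in $n$ and in $\nu$, and that $f_n$ has $n$ nodes.

An integrable covariance has a spectral density, so its $\sigma$ has infinite support. The same holds for a monotonic covariance. Otherwise $\sqrt r\,(C(r)-C(\infty))$ would be asymptotic to a non-zero trigonometric sum of mean zero, and would take negative values.

Write $\Omega_m=\{0<x_1<\dots<x_m\}$. We use three standard properties of the kernel (4).

**(H1)** It is the heat kernel of $\frac12(\partial_z^2+z^{-1}\partial_z-\nu^2z^{-2})$ with respect to $z\,dz$. In particular, $\int H_s^\nu(x,z)H^\nu_{t-s}(z,y)\,z\,dz=H_t^\nu(x,y)$.

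**(H2)** For $x,y\in\Omega_m$, $\det[H_t^\nu(x_i,y_j)]>0$. Indeed $I_\nu(xy/t)=\sum_p c_p\,x^{2p+\nu}y^{2p+\nu}$ with $c_p>0$, so the Cauchy–Binet formula gives a sum of products of generalised Vandermonde determinants. For $\nu=0$, the values $x_1=0$ and $y_1=0$ are also allowed.

**(H3)** The kernel is bounded uniformly in $x,y$ and $\nu\ge0$. Each of its derivatives in $\nu$ is bounded uniformly in $x,y>0$ and $\nu\ge\nu_0>0$. This follows from

$$I_\nu(w)=\frac1\pi\int_0^\pi e^{w\cos\theta}\cos\nu\theta\,d\theta-\frac{\sin\nu\pi}{\pi}\int_0^\infty e^{-w\cosh s-\nu s}\,ds.$$

Smooth functions $\phi_0,\phi_1,\dots$ on $(0,\infty)$ form a *Markov system* if $\Phi_m(x)=\det[\phi_{i-1}(x_j)]_{i,j\le m}$ is positive on $\Omega_m$ for every $m$. The first lemma is the argument of Gantmacher and Krein [6].

**Lemma 1** *The $\Lambda_n$ are positive and simple. With suitable signs the $f_n$ form a Markov system, and $f_n$ has exactly $n$ positive zeros, all of them sign changes.*

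**Proof.** The $m$th exterior power of the operator has the kernel in (H2), acting on $L^2(\Omega_m,\mu^m)$. (For $\nu=0$ we include $x_1=0$; for $\nu>0$ an atom at zero has no effect.) Since this kernel is strictly positive, Jentzsch's theorem shows that its largest eigenvalue $\Lambda_0\cdots\Lambda_{m-1}$ is positive and simple, with an eigenfunction of one sign. Simplicity gives $\Lambda_{m-1}>\Lambda_m$. The eigenfunction is $\det[f_{i-1}(x_j)]$, and its eigenvalue equation shows that it vanishes nowhere on $\Omega_m$. We choose the signs of $f_0,f_1,\dots$ in turn.

It follows that $f_n$ has at most $n$ positive zeros. Suppose it changes sign only at $z_1,\dots,z_p$, with $p<n$. The determinant of $f_0,\dots,f_p$ at $(z_1,\dots,z_p,x)$ changes sign at exactly the same values of $x$. It therefore cannot be orthogonal to $f_n$, a contradiction. •

**Lemma 2** *For a Markov system and $m\ge2$, the following hold on $\Omega_m$.*

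1. *$\partial_i\partial_j\log\Phi_m\ge0$ for $i\ne j$.*
2. *$\Phi_m(x_1,\dots,x_m)/\Phi_{m-1}(x_1,\dots,x_{m-1})$ is non-increasing in each of $x_1,\dots,x_{m-1}$.*

**Proof.** Single out two coordinates $x<y$, and call the others, in increasing order, $w$. Regard the determinants as alternating functions of their arguments, with $\Phi_0=1$. Let $p(x)=\Phi_{m-1}(w,x)$, and let $q(x)$ be the same determinant with $\phi_{m-2}$ replaced by $\phi_{m-1}$. Sylvester's identity gives

$$\Phi_{m-2}(w)\,\Phi_m(w,x,y)=p(x)q(y)-q(x)p(y).$$

The function $p$ vanishes only at the points $w$, and $p(x)p(y)$ has the sign of the permutation that sorts $(w,x,y)$. With $h=q/p$, the determinant with sorted arguments is therefore

$$\Phi_m=\frac{|p(x)|\,|p(y)|\,\big(h(y)-h(x)\big)}{\Phi_{m-2}(w)}. \tag{7}$$

This is positive for all $x<y$ outside $w$, so $h$ is increasing. Hence

$$\partial_x\partial_y\log\Phi_m=\frac{h'(x)h'(y)}{(h(y)-h(x))^2}\ge0.$$

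For part 2, take $y=x_m$. The denominator is then $|p(x)|$, and by (7) the ratio is non-increasing in $x$. •

The next lemma is the central step. It is related to the interlacing theorems for totally positive matrices [6, 13]. We use the continuous form [8] of the FKG inequality [4]:

> Let a probability density $P$ on $\mathbb R^n$ satisfy $P(x\vee y)P(x\wedge y)\ge P(x)P(y)$, where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. If $F$ and $G$ are non-negative and non-increasing on $\{P>0\}$, then $E[FG]\ge E[F]\,E[G]$.

**Lemma 3** *Let $(\phi_i)$ and $(\psi_i)$ be Markov systems in $L^2(z\,dz)$ with $\int\phi_i\psi_j\,z\,dz=\delta_{ij}$. Let $V$ be positive and non-increasing, with every $V\phi_i\psi_j$ integrable against $z\,dz$. Then $\int V\phi_n\psi_n\,z\,dz>0$ for every $n$.*

**Proof.** The case $n=0$ is clear, so let $n\ge1$. Let $\Psi_m$ be the determinants of $(\psi_i)$. Put $P_m=\Phi_m\Psi_m\,x_1\cdots x_m$ on $\Omega_m$, and zero elsewhere. Expanding the determinants and using biorthogonality shows that $P_m$ is a probability density, and that its expectation $E_m$ satisfies

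$$E_m\sum_{j=1}^mV(x_j)=\sum_{i=0}^{m-1}\int V\phi_i\psi_i\,z\,dz. \tag{8}$$

We check the FKG hypothesis for $P_n$. If $x,y\in\Omega_n$, then $x\wedge y$, $x$, $y$ and $x\vee y$ are the vertices of a parallelogram inside the convex set $\Omega_n$. Its edge vectors $x-x\wedge y$ and $y-x\wedge y$ are non-negative and have disjoint supports. By lemma 2(1), the mixed derivative of $\log P_n$ along these two vectors is non-negative. Integrating it over the parallelogram gives the hypothesis.

Under $P_{n+1}$, the first $n$ coordinates have density $\rho P_n$, where

$$\rho(x)=\int_{x_n}^\infty\frac{\Phi_{n+1}(x,z)}{\Phi_n(x)}\,\frac{\Psi_{n+1}(x,z)}{\Psi_n(x)}\,z\,dz.$$

Increasing $x$ shrinks the range of integration and, by lemma 2(2), does not increase the integrand. So $\rho$ is non-increasing, and $E_n\rho=1$. The FKG inequality gives

$$E_{n+1}\sum_{j\le n}V(x_j)=E_n\Big[\rho\sum_{j\le n}V(x_j)\Big]\ge E_n\sum_{j\le n}V(x_j).$$

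Subtracting the cases $m=n+1$ and $m=n$ of (8), we obtain

$$\int V\phi_n\psi_n\,z\,dz\ \ge\ E_{n+1}V(x_{n+1})>0.\qquad\bullet$$

**Lemma 4** *For $\nu,x,y>0$,*

$$\partial_\nu H_t^\nu(x,y)=-\nu\int_0^t\!\!\int_0^\infty H_s^\nu(x,z)\,z^{-2}\,H^\nu_{t-s}(z,y)\,z\,dz\,ds.$$

**Proof.** For $\nu'>\nu$, let $G(s)=\int H_s^\nu(x,z)H^{\nu'}_{t-s}(z,y)\,z\,dz$. Then $G(0+)=H_t^{\nu'}(x,y)$ and $G(t-)=H_t^\nu(x,y)$. By (H1) and integration by parts,

$$G'(s)=\tfrac12(\nu'^2-\nu^2)\int H_s^\nu(x,z)\,z^{-2}\,H^{\nu'}_{t-s}(z,y)\,z\,dz.$$

The boundary terms vanish, being $O(z^{\nu+\nu'})$ at zero and of gaussian decay at infinity. In particular the kernel decreases pointwise in $\nu$. Now integrate over $s$, divide by $\nu'-\nu$, and let $\nu'\downarrow\nu$ using monotone convergence. •

**Completion of the proof.** Lemma 1 gives the radial links and the node counts. For the angular links, suppose first that $\mu(\{0\})=0$. For $\nu>0$ and $0<s<t$, put

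$$\phi_i(z)=\int H^\nu_s(z,x)f_i(x)\,d\mu(x),\qquad \psi_i(z)=\Lambda_i^{-1}\int H^\nu_{t-s}(z,x)f_i(x)\,d\mu(x).$$

By (H1) these functions lie in $L^2(z\,dz)$ and are biorthogonal. Both families are Markov systems, by (H2), lemma 1 and the integral form of the Cauchy–Binet formula.

By (H3) the operator is continuously differentiable in $\nu>0$. Since $\Lambda_n$ is simple, first-order perturbation theory and lemma 4 give

$$\frac{d\Lambda_n}{d\nu}=\langle f_n,(\partial_\nu H_t^\nu)f_n\rangle=-\nu\Lambda_n\int_0^t\!\!\int_0^\infty z^{-2}\phi_n\psi_n\,z\,dz\,ds.$$

Fubini's theorem applies because the integrand in lemma 4 is positive, its integral is bounded by (H3), and $f_i\in L^1(\mu)$. The same bound makes every $z^{-2}\phi_i\psi_j$ integrable for almost every $s$. Lemma 3 with $V=z^{-2}$ now gives $d\Lambda_n/d\nu<0$. By dominated convergence $\Lambda_n$ is continuous at $\nu=0$, so it decreases strictly on $[0,\infty)$.

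Finally, adding an atom at zero leaves $\Lambda_n(\nu)$ unchanged for $\nu>0$. By the min–max principle it cannot lower $\Lambda_n(0)$. •

## B How to Make a Covariance Monotonic

The Hilbert–Schmidt bound

$$\|\mathbf Q-\tilde{\mathbf Q}\|^2\le\iint|C-\tilde C|^2(|\mathbf x-\mathbf y|)\,A(|\mathbf x|)A(|\mathbf y|)\,d^2\mathbf x\,d^2\mathbf y \tag{9}$$

shows that bounded pointwise convergence of covariances gives norm convergence of $\mathbf Q_l$, uniformly in $l$. We also need a finite-rank version of the large-$k_2$ limit in [11, theorem 2].

**Lemma 5** *Let $X_R\to X$ in norm as $R\to\infty$, these operators being compact and positive semi-definite. For $j=1,\dots,m$, let $M_{R,j}\to\infty$ and $e_{R,j}\to e_j$, with the $e_j$ linearly independent. Let $\Pi$ project onto their orthogonal complement. Then the $m$ largest eigenvalues of $X_R+\sum_jM_{R,j}\,e_{R,j}\otimes e_{R,j}$ tend to infinity, and the rest converge in order to those of $\Pi X\Pi$.*

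**Proof.** Let $\Pi_R\to\Pi$ be the projection for the $e_{R,j}$. Restricting to its range, which has codimension $m$, gives the upper bounds by min–max. For the lower bounds, the added term is at least $M_R(1-\Pi_R)$ with $M_R\to\infty$. Also, for $0<\eta<1$,

$$X_R\ge(1-\eta)\,\Pi_RX_R\Pi_R-\eta^{-1}\|X_R\|(1-\Pi_R).$$

Add these two inequalities, let $R\to\infty$, and then let $\eta\to0$. •

**Lemma 6** *Let $\langle r^4\rangle<\infty$. Let $C^0=\sum_jw_jJ_0(p_jr)$ be a finite, possibly empty, sum with $w_j>0$, and let $\mathbf Q^0$ be its operator. For each $\epsilon>0$ and all large $R$,*

$$C(r)=C^0(r)\,e^{-\epsilon r^2}+R^3e^{-r^2/2R^2}$$

*is an integrable monotonic covariance. As $R\to\infty$ and then $\epsilon\to0$:*

1. *$\mathbf Q_l\to\mathbf Q^0_l$ in norm, uniformly in $l\ge2$.*
2. *For $l=0,1$, $\lambda_{l,0}\to\infty$, and $\lambda_{l,n+1}$ tends to the eigenvalue of rank $n$ of $\mathbf Q_l^0$ compressed to the orthogonal complement of $r^l$.*

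*Monotonicity and part 1 hold uniformly over bounded sets of the parameters $w_j,p_j$.*

**Proof.** Sums and products of positive semi-definite functions are positive semi-definite. Since $|J_0'(z)|\le z/2$,

$$C'(r)\le r\Big(e^{-\epsilon r^2}\sum_jw_j\big(\tfrac12p_j^2+2\epsilon\big)-Re^{-r^2/2R^2}\Big).$$

For large $R$ this is negative at every $r>0$. As $C(\infty)=0$, $C$ is monotonic.

With $g(\mathbf x)=e^{-|\mathbf x|^2/2R^2}$, the added kernel is

$$R^3g(\mathbf x)g(\mathbf y)\Big(1+\frac{\mathbf x\cdot\mathbf y}{R^2}+\sum_{m\ge2}\frac{(\mathbf x\cdot\mathbf y)^m}{m!\,R^{2m}}\Big).$$

The terms with $m\ge2$ form a positive semi-definite operator. Since $e^{-s}(e^s-1-s)\le s^2/2$, its trace is at most $(2R)^{-1}\int r^4d\alpha$, which tends to zero. The first two terms act only on $l=0$ and $l=1$ respectively. Each has rank one there, with a diverging coefficient and with direction $r^lg\to r^l$. Apply lemma 5, and then (9). •

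## C Proof of Theorem 2

Necessity follows from theorem 1 and the compactness of $\mathbf Q$. For sufficiency, rescale so that $d\alpha=e^{-r^2/2}r\,dr$. The zero sequence is trivial. Otherwise, for $j=1,\dots,N_0$, put $L_j=\max\{l:N_l\ge j\}$. Exactly $N_l$ of the $L_j$ are at least $l$.

The function $h_l(k)=H_1^l(k,k)=e^{-k^2}I_l(k^2)$ decreases in $l$. For fixed $l$ and large $k$,

$$h_l(k)\sim\frac1{\sqrt{2\pi}\,k},\qquad \frac{h_{l+1}(k)}{h_l(k)}=1-\frac{2l+1}{2k^2}+O(k^{-4}).$$

For large $K$, define

$$p_j=jK,\qquad w_j=\frac{2}{h_{L_j}(p_j)+h_{L_j+1}(p_j)}=O(K),\qquad C^0=\sum_jw_jJ_0(p_jr).$$

By section 2, the non-zero eigenvalues of $\mathbf Q_l^0$ are those of the matrix $G_{ij}=\sqrt{w_iw_j}\,H_1^l(p_i,p_j)$. There is a $c>0$, independent of $l$ and $K$, such that

$$G_{jj}\ge1+cK^{-2}\ \text{ if } l\le L_j,\qquad G_{jj}\le1-cK^{-2}\ \text{ if } l>L_j.$$

Since $H_1^l(p,q)\le e^{-(p-q)^2/2}$, the off-diagonal entries are $O(Ke^{-K^2/2})$, uniformly in $l$. So for large $K$ exactly $N_l$ eigenvalues exceed 1, and none lies within $cK^{-2}/2$ of 1. By (9), the integrable covariance $C^0e^{-\epsilon r^2}$ has the same profile for small $\epsilon$.

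Now suppose that $N_1>N_2$. Apply the construction to the non-increasing sequence $(N_0-1,N_1-1,N_2,N_3,\dots)$, taking $C^0=0$ if it vanishes. Since $\langle j_k,r^l\rangle=k^le^{-k^2/2}$, the compressions in lemma 6 change $G$ by $O(K^3e^{-K^2})$ and leave the counts unchanged. That lemma then gives a monotonic covariance with one more s-mode and one more p-mode above 1, as required.

If $N_1=0$, use theorem 3 to put $N_0$ s-modes above all modes with $l\ge1$. The s-eigenvalues are simple by theorem 1, so a level just below $\lambda_{0,N_0-1}$ gives the profile. •

## D Proofs of Theorems 3 and 4

The first example adapts the classical behaviour of an inverse-square potential [2]. The second uses the failure of Rellich's inequality for $l=1$ in the plane [14].

### D.1 Theorem 3

Let $u$ have angular order $l\ge1$, with $\int u^2/A<\infty$. Then $\hat u$ has the same angular order, so

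$$l^2\int\frac{|\hat u|^2}{k^2}\le\int|\nabla\hat u|^2=(2\pi)^2\int r^2u^2.$$

Since $S\le1+\gamma/k^2$, the numerator of (5) is at most $\int(1+\gamma r^2/l^2)u^2$. If $\gamma\le al^2$, this is at most the denominator. This proves part 1.

For part 2, fix an $n$-dimensional space $\mathcal E$ of smooth functions with compact support in $(-2,-1)$. For $\phi\in\mathcal E$ and large $T$, put

$$g=\phi(T^{-1}\log r)\cos l\theta,\qquad u=\Delta g=r^{-2}(T^{-2}\phi''-l^2\phi)\cos l\theta.$$

These $u$ form an $n$-dimensional space. They have zero DC component and are supported in $r<e^{-T}$, where $1/A\le1+br^2$.

Set $\delta=0$ for the moment. Since $k^4/(\kappa^2+k^2)\ge k^2-\kappa^2$, the numerator of (5) minus the denominator is at least

$$\gamma\int|\nabla g|^2-\gamma\kappa^2\int g^2-b\int r^2u^2.$$

After division by $T\int_0^{2\pi}\cos^2l\theta\,d\theta$, this is at least

$$\gamma\int\big(T^{-2}\phi'^2+l^2\phi^2\big)-\gamma\kappa^2e^{-2T}\int\phi^2-b\int\big(T^{-2}\phi''-l^2\phi\big)^2.$$

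On the unit sphere of $\mathcal E$, this expression equals $l^2(\gamma-bl^2)\int\phi^2+O(T^{-2})$ for $l\ge1$. For $l=0$ it equals $\gamma T^{-2}\int\phi'^2+O(T^{-4})$. In both cases it is positive definite for large $T$.

Fix such a $T$. The space is finite-dimensional, so by dominated convergence $\mathcal R>1$ persists on it for small $\delta>0$. The quotient there does not depend on $k_2$, and min–max completes the proof. •

### D.2 Theorem 4

Let $u$ be circularly symmetric with $\int u=0$. By approximation we may take it smooth with compact support. Then $u=\Delta g$ for a circularly symmetric $g$ with compact support.

For any smooth $F$ on $[0,\infty)$ that vanishes at large $r$, we have $\int F^2r\,dr=-\int FF'r^2dr$. The Cauchy–Schwarz inequality then gives $\int F^2r\,dr\le\int F'^2r^3dr$. Apply this first to $F=g$, and then to $F=rg'$, for which $F'=ru$. The result is

$$\int g^2\,d^2\mathbf x\le\int r^4u^2\,d^2\mathbf x\le\int u^2/A\;d^2\mathbf x.$$

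Since $S\le k^{-4}$, the numerator of (5) is at most $\int g^2$. Hence $\mathcal R\le1$.

For the p-modes, let $\phi$ range over an $(n+1)$-dimensional space of smooth functions with compact support in $(1,2)$. Put

$$g=r^{-1}\phi(T^{-1}\log r)\cos\theta,\qquad u=\Delta g=r^{-3}\big(T^{-2}\phi''-2T^{-1}\phi'\big)\cos\theta.$$

As $\epsilon\to0$, the numerator of (5) tends to $\int g^2=\pi T\int\phi^2$. On the support, $1/A\le4r^4$, so the denominator is at most $4\pi T\int(T^{-2}\phi''-2T^{-1}\phi')^2$. By min–max, $\liminf_{\epsilon\to0}\lambda_{1,n}\ge cT^2$ for all $T\ge1$, with $c>0$ independent of $T$. Let $T\to\infty$. •

## E Proofs of Theorems 5 and 6

### E.1 Theorem 5

**Lemma 7** *Let $\langle r^4\rangle<\infty$ and $l\ge2$. If $\langle j_p,j_q\rangle<0$ for some $p,q>0$, then $\lambda_{l,0}=\lambda_{l,1}$ for some monotonic covariance.*

**Proof.** We use the sign-change test for a degeneracy due to Longuet-Higgins [10]. Let $e_k=j_k/\|j_k\|$ and $c(k)=\langle e_p,e_k\rangle$. Choose a compact interval $I\subset(0,\infty)$ at whose ends $c$ has opposite signs. On the rectangle $D=I\times[\frac12,2]$, consider

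$$X(k,w)=e_p\otimes e_p+w\,e_k\otimes e_k.$$

By (3), this is $\mathbf Q_l^0$ for a covariance with two frequencies. The map $f\mapsto(\langle e_p,f\rangle,\sqrt w\,\langle e_k,f\rangle)$ identifies its leading eigenspace with that of

$$\begin{pmatrix}1&\sqrt w\,c(k)\\ \sqrt w\,c(k)&w\end{pmatrix}.$$

Put $\zeta=1-w+2i\sqrt w\,c(k)$. When $\zeta\ne0$, the leading eigenvalue is simple, with eigenvector $\pm(\cos\frac\vartheta2,\sin\frac\vartheta2)$, where $\vartheta=\arg\zeta$. The real part of $\zeta$ has opposite signs on one pair of opposite sides of $D$, and the imaginary part on the other pair. So $\zeta$ winds once around zero along $\partial D$, and $X$ has no continuous non-vanishing leading eigenvector on $\partial D$.

Lemma 6 gives a continuous family of monotonic covariances whose operators $\tilde X(k,w)$ are as close to $X(k,w)$ as we wish, uniformly on $D$. Suppose the leading eigenvalue of $\tilde X$ were simple throughout $D$. Since $D$ is contractible, it would have a continuous unit eigenvector. The spectral gap of $X$ is bounded below on $\partial D$, so there this vector has non-zero projection onto the leading eigenspace of $X$. That projection is a continuous non-vanishing leading eigenvector, a contradiction. •

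Under the hypothesis of theorem 5, we therefore have $\langle j_p,j_q\rangle\ge0$ for all $p,q>0$ and $l\ge2$. Multiply by $q^{l+1}e^{-q^2/4\epsilon}$ and integrate over $q$, using

$$\int_0^\infty q^{l+1}e^{-q^2/4\epsilon}J_l(qr)\,dq=(2\epsilon)^{l+1}r^le^{-\epsilon r^2}.$$

This gives $\int_0^\infty J_l(pr)\,r^{l+1}e^{-\epsilon r^2}A(r)\,dr\ge0$. In other words, $Ae^{-\epsilon r^2}$ has a non-negative Fourier transform as a radial function on $\mathbb R^{2l+2}$.

A bounded integrable function with a non-negative transform agrees almost everywhere with a continuous positive semi-definite function. So $A$ has a continuous version, and letting $\epsilon\to0$ shows that this version is positive semi-definite in every dimension. Schoenberg's theorem [15] states that any such radial function is $\int e^{-sr^2}dm(s)$ for a finite positive measure $m$ on $[0,\infty)$. Integrability of $A$ excludes an atom at $s=0$.

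The normalised density is then a mixture of planar gaussians with a random variance $Y$ per coordinate. Hence

$$\langle r^4\rangle=8E[Y^2]\ge8(E[Y])^2=2\langle r^2\rangle^2,$$

with equality only if $Y$ is constant. Together with theorem 1, this proves the last assertion. •

### E.2 Theorem 6

Take the disc to have radius 1. Let $p_1<p_2<\cdots$ be the positive zeros of $J_4$, and let $x\ge1$. For $l=0,1$, let $d_l(m)$ be the distance in $L^2(\alpha)$ from $J_l(xr)$ to the span of

$$r^l,\ J_l(p_1r),\ \dots,\ J_l(p_mr). \tag{10}$$

These functions are linearly independent, being eigenfunctions of the Bessel operator with distinct eigenvalues.

**Lemma 8** *There are constants $c_0,c_1>0$, independent of $x$ and $m$, such that*

$$d_1(m)\ge c_1\frac{|J_4(x)|}{x},\qquad \lim_{m\to\infty}d_0(m)\le c_0\frac{|J_4(x)|}{x^2}.$$

**Proof.** The norm of $L^2(\alpha)$ is equivalent to that of $L^2([0,1],r\,dr)$, so we may work in the latter. The Zernike polynomial $Z=3r^3-2r$ is orthogonal to $r$, and

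$$\int_0^1Z(r)J_1(kr)\,r\,dr=-J_4(k)/k.$$

So $Z$ is orthogonal to all the functions (10) for $l=1$. Taking its inner product with $J_1(xr)$ gives the first bound.

For the second, let $f$ be orthogonal to every $J_0(p_jr)$, and put $F(k)=\int_0^1f(r)J_0(kr)\,r\,dr$. The non-zero roots of $J_4$ are real and simple, so $k^4F(k)/J_4(k)$ is even and entire. We have $|F(k)|\le c|k|^{-1/2}e^{|\operatorname{Im}k|}$. On the circles $|k|=(j+\frac14)\pi$, for large integers $j$, the asymptotic formula for $J_4$ gives $|J_4(k)|\ge c'|k|^{-1/2}e^{|\operatorname{Im}k|}$.

By Cauchy's estimates, $k^4F/J_4$ is an even polynomial of degree at most 4. Its $k^4$ coefficient vanishes, because $F\in L^2(k\,dk)$ and $J_4\notin L^2(k\,dk)$. Thus

$$F(k)=(\beta_0+\beta_1k^2)\,k^{-4}J_4(k).$$

Such functions $f$ form a space of dimension at most two, so $\beta_0$ and $\beta_1$ are bounded on its unit ball. The distance from $J_0(xr)$ to the closed span of the $J_0(p_jr)$ is the supremum of $|F(x)|$ over that ball, which is at most $c_0|J_4(x)|/x^2$. Adding the constant function to the span can only reduce the distance. •

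By lemma 8, we can choose a large $x$ with $J_4(x)\ne0$, and then $m$, so that $d_1(m)^2>M\,d_0(m)^2$. Put

$$C^0(r)=J_0(xr)+B\sum_{j\le m}J_0(p_jr).$$

For $l=0,1$, compress $\mathbf Q_l^0$ to the orthogonal complement of $r^l$. By (3) and lemma 5, its eigenvalue of rank $m$ tends to $d_l(m)^2$ as $B\to\infty$. Lemma 6 then gives monotonic covariances for which $\lambda_{l,m+1}$ is arbitrarily close to $d_l(m)^2$, for both values of $l$. One of them therefore has $\lambda_{1,m+1}>M\lambda_{0,m+1}$. •
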